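# Optional Stopping and the Phase Transition at Zero Weighted Chernoff Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a multiplicative context weight, an additional observation can increase the optimal loss of a binary test, and the weighted Chernoff information $D$ of two distinct laws can be zero or negative. We determine the asymptotics of the optimal loss $V_n^*$ when sampling may be stopped at any time up to a deadline $n$ and the optimal Chernoff parameter is interior. At $D=0$ the fixed-sample loss has order $n^{-1/2}$, whereas
$$V_n^*\asymp n^{1/3}\exp\{-c\,n^{1/3}\}$$
with an explicit $c>0$. For $D<0$ the loss has a positive limit, and for $D>0$ stopping gains only a bounded factor. Both the limit and the gain have essential singularities at $D=0$. These statements follow from one formula, valid uniformly as $n\to\infty$ and $D\to0$. For non-arithmetic log-likelihood ratios it is an asymptotic equality with an explicit constant. We work out Gaussian, Poisson and exponential models and treat finitely many hypotheses.

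## 1. Introduction

Let $\mathbb P,\mathbb Q$ be laws on a Polish space $\mathcal X$ with densities $p,q>0$ relative to a measure $\mu$. The observations $X_1,X_2,\dots$ are i.i.d. with law $\mathbb P$ under $H_0$ and $\mathbb Q$ under $H_1$. A wrong decision based on $x_1^n$ costs $\varphi(x_1^n)=\prod_{i\le n}\varphi(x_i)$, where $\varphi\ge0$ is a context weight. Put
$$F(\alpha)=\ln\int\varphi\,p^\alpha q^{1-\alpha}\,d\mu,\qquad D=D_C^{\rm w}(\mathbb P,\mathbb Q)=-\min_{\alpha\in[0,1]}F(\alpha).$$
Extending Chernoff's theorem [2], Kelbert and Kalimulina [1] proved that the least total loss with exactly $n$ observations is $L_n^*=\exp\{-nD+o(n)\}$.

They also noted that $D$ can be negative. In that case the cost of an error grows faster than its probability falls, so a statistician may prefer not to look at all the data. This suggests a question.

> How small can the total loss be made if sampling may be stopped before the deadline $n$, and what happens when $D$ changes sign?

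For $\varphi\equiv1$ the question is empty, since it is optimal to use all $n$ observations. We answer it under the following condition.

**Assumption 1.1 (Interior Chernoff parameter).** The function $F$ is finite on $[0,1]$ and has a unique minimiser $a=\alpha^*$, which lies in $(0,1)$.

We write $b=1-a$, $\sigma^2=F''(a)$ and $\gamma=\pi^2\sigma^2/2$. Multiplying $\varphi$ by a constant shifts $D$ and leaves $a$ and $\sigma$ unchanged. Limits in $D$ are always taken along this family of weights.

### 1.1. Main Result

Let $V_n^*$ be the optimal loss with optional stopping. Theorem 3.1 gives the following picture.

| | Fixed sample size, $L_n^*$ | Optional stopping, $V_n^*$ |
|---|---|---|
| $D>0$ | $\asymp n^{-1/2}e^{-nD}$ | same order, with a prefactor $\asymp D^{-5/4}e^{-\frac\pi2ab\sqrt{\gamma/D}}$ as $D\downarrow0$ |
| $D=0$ | $\asymp n^{-1/2}$ | $\asymp n^{1/3}\exp\{-(3\gamma a^2b^2n)^{1/3}\}$ |
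| $D<0$ | tends to $\infty$ | positive limit, $\asymp\lvert D\rvert^{-1/2}e^{-ab\sqrt{\gamma/\lvert D\rvert}}$ as $D\uparrow0$ |

Thus $\lim_nV_n^*$ undergoes a phase transition of infinite order at $D=0$.

### 1.2. Contributions

- **(N1)** *(New.)* An asymptotic formula for $V_n^*$, with its constant, uniform on both sides of the critical point (Theorem 3.1), and the three regimes above (Corollary 3.2).
- **(N2)** *(New.)* A consequence for the classical Chernoff information: the sharp cost of keeping one law close to both hypotheses at all sample sizes simultaneously (Corollary 4.1).
- **(N3)** *(New.)* The critical asymptotics for $M$ hypotheses (Theorem 4.5).
- **(A1)** *(Adopted.)* The loss and the tilted law come from [1].
- **(A2)** *(Adopted.)* Ladder variables are a classical tool for one-sided stopping problems and overshoot corrections [4, 13]. Sine-shaped comparison functions come from the study of branching with absorption [6, 7, 12]. The Gaussian correction for a moving interval goes back at least to [14].

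### 1.3. Related Work

Classical sequential analysis charges an additive cost per observation [3, 4]. Multiplicative Bellman equations of the type used below belong to risk-sensitive optimal stopping. Jelito and Stettner [5] study existence, non-uniqueness and finite-horizon approximation of their solutions. We know of no earlier treatment of the question above.

The closest asymptotic results concern a different object, the survival probability of a branching process killed at a barrier. Kesten [6] found the scale $n^{1/3}$ for branching Brownian motion. Derrida and Simon [7] derived, non-rigorously, a crossover equation analogous to the leading part of (3.2) below. Sharp results for branching Brownian motion are due to Berestycki, Berestycki and Schweinsberg [8] and to Maillard and Schweinsberg [9]. For branching random walks, [10, 11] give the leading order of the logarithm. Bérard and Gouéré [12] reach a logarithmic error term for bounded steps by using sub- and supersolutions.

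Our proof also compares with sub- and supersolutions. It handles two free boundaries, skewed and unbounded steps, and all relative sizes of $n$ and $D$, with relative error $o(1)$. No result on branching processes is used.

### 1.4. Structure of the Paper

Section 2 reduces the problem to a random walk. Section 3 states and proves the main theorem. Section 4 contains applications and the $M$-ary extension.

## 2. Problem Set-Up and Reduction to a Random Walk

### 2.1. Context-Sensitive Losses with a Deadline

A test with deadline $n$ consists of a stopping time $\tau\in\{0,\dots,n\}$ and a probability $d=d(X_1^\tau)\in[0,1]$ of choosing $H_1$. Define
$$V_n^*=\inf_{\tau\le n,\ d}\Big\{\mathbb E_{\mathbb P}[\varphi(X_1^\tau)\,d]+\mathbb E_{\mathbb Q}[\varphi(X_1^\tau)(1-d)]\Big\},\qquad V_\infty^*=\lim_{n\to\infty}V_n^* .$$

Below, $\mathbb E$ and $\Pr$ refer to i.i.d. observations with the tilted density $r=e^{D}\varphi\,p^aq^b$. Let
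$$Z=\ln\frac{p(X)}{q(X)},\qquad S_j=\sum_{i\le j}\ln\frac{p(X_i)}{q(X_i)},\qquad g(s)=\min\{e^{-as},e^{bs}\},$$
and put $\Pi f(s)=\mathbb Ef(s+Z)$. We have $\mathbb Ee^{yZ}=e^{F(a+y)-F(a)}<\infty$ for $-a\le y\le b$. Hence $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2>0$. The law of $Z$ does not change when $\varphi$ is multiplied by a constant.

**Proposition 2.1 (Bellman recursion).** We have $L_n^*=e^{-nD}\mathbb Eg(S_n)$ and
$$V_n^*=\min_{\tau\le n}\mathbb E[e^{-D\tau}g(S_\tau)]=v_n(0),\tag{2.1}$$
where $v_0=g$ and $v_{j+1}=\min\{g,\,e^{-D}\Pi v_j\}$.

*Proof.* On $\{\tau=j\}$, pointwise minimisation over $d$ leaves the integrand
$$\varphi(x_1^j)\min\{p(x_1^j),q(x_1^j)\}=e^{-Dj}g(S_j)\,r(x_1^j).\tag{2.2}$$
Integrate, sum over $j$, and apply backward induction. ∎

**Proposition 2.2 (Max-flow form).** The number $V_n^*$ is the largest $c$ for which some probability density $\nu$ on $\mathcal X^n$ has marginals satisfying
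$$c\,\nu(x_1^j)\le\varphi(x_1^j)\min\{p(x_1^j),q(x_1^j)\},\qquad0\le j\le n.$$

*Proof.* Given such $\nu$, integration over $\{\tau=j\}$ and summation show that every test has loss at least $c$. Conversely, take the consistent probability densities
$$\nu(x_1^j)=r(x_1^j)\prod_{i=1}^j\frac{v_{n-i}(S_i)}{\Pi v_{n-i}(S_{i-1})}.$$
Since $\Pi v_{n-i}\ge e^Dv_{n-i+1}$, the product is at most $e^{-Dj}v_{n-j}(S_j)/v_n(0)$. Now use $v_{n-j}\le g$ and (2.2). ∎

### 2.2. Ladder Heights and Standard Facts

Let $H$ be the first positive value of $S_1,S_2,\dots$, and let $H'$ be the first non-positive value. Both have finite second moments. Let $O$ have the density $\Pr(H>y)/\mathbb EH$ on $(0,\infty)$. A check accent denotes the corresponding object for $(-Z,b)$ in place of $(Z,a)$. Set
$$\kappa=e\,a\,\mathbb Ee^{-a(O-\mathbb EO)},\qquad\check\kappa=e\,b\,\mathbb Ee^{-b(\check O-\mathbb E\check O)},\qquad\kappa_0=\kappa^b\check\kappa^a,\qquad K=\frac{\kappa_0\sin\pi a}{\pi}.$$

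We call $Z$ *arithmetic* if it is supported on $h\mathbb Z$ for some $h>0$. We use three classical facts; see [15, Chs. XI, XII, XV, XVIII] and [4, 16].

- **(F1) Wiener–Hopf factorisation.** With $\Pi_+f(s)=\mathbb Ef(s+H)$ and $\Pi_-f(s)=\mathbb Ef(s+H')$, one has $I-\Pi=(I-\Pi_-)(I-\Pi_+)$ on Lipschitz functions.
- **(F2) Renewal theorem.** Let $O_s$ be the first non-negative position of a renewal process that starts at $s$ and has steps distributed as $H$. Then $\sup_{s\le0}\mathbb EO_s<\infty$. If $Z$ is non-arithmetic, then $O_s\to O$ in law and $\mathbb EO_s\to\mathbb EO$ as $s\to-\infty$.
- **(F3) Local limit theorem.** For some $C$, all $m\ge1$ and all intervals $J$, one has $\Pr(S_m\in J)\le C(|J|+1)/\sqrt m$ and $\Pr(|S_m|\le C)\ge1/(C\sqrt m)$. If $|J_m|\to\infty$ and $\sup_{s\in J_m}|s|=o(\sqrt m)$, then $\Pr(S_m\in J_m)\sim|J_m|/(\sigma\sqrt{2\pi m})$.

In particular, $L_n^*\asymp n^{-1/2}e^{-nD}$.

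## 3. Asymptotics near the Critical Point

### 3.1. Asymptotics of the Optimal Loss

For small $|D|$ and $t\ge0$, define $\ell=\ell(t)>3/(2ab)$ by
$$t=\int_0^{\ell}\frac{ab\,y^2-\frac32y}{\gamma+Dy^2}\,dy,\tag{3.1}$$
with $\ell<\sqrt{\gamma/|D|}$ if $D<0$. The root is unique, continuous in $(t,D)$ and increasing in $t$. It tends to infinity as $t\to\infty$ and $D\to0$. It satisfies
$$\Big(ab-\frac3{2\ell}\Big)\dot\ell=\frac{\gamma}{\ell^2}+D.\tag{3.2}$$
For $D>0$, equation (3.1) reads
$$tD=ab\,\ell-ab\sqrt{\gamma/D}\,\arctan\big(\ell\sqrt{D/\gamma}\big)-\tfrac34\ln\big(1+D\ell^2/\gamma\big).\tag{3.3}$$

**Theorem 3.1 (Optimal loss with optional stopping).** Let Assumption 1.1 hold, and let $n\to\infty$ and $D\to0$ in any manner, with $D=0$ allowed. If $Z$ is non-arithmetic, then
$$V_n^*=(K+o(1))\,\ell(n)\,e^{-ab\,\ell(n)}.$$
If $Z$ is arithmetic, then $V_n^*\asymp\ell(n)e^{-ab\,\ell(n)}$.

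**Corollary 3.2 (The three regimes).** Suppose $Z$ is non-arithmetic.

(a) If $D=0$, then
$$V_n^*\sim Ke^{-3/4}\Big(\frac{3\gamma n}{ab}\Big)^{1/3}\exp\{-(3\gamma a^2b^2n)^{1/3}\}.$$

(b) If $D<0$, then $V_\infty^*>0$. As $D\uparrow0$,
$$V_\infty^*\sim K\sqrt{\gamma/|D|}\,\exp\{-ab\sqrt{\gamma/|D|}\}.$$

(c) If $D>0$, then $V_n^*\asymp L_n^*$ as $n\to\infty$. As $D\downarrow0$, the upper and lower limits in $n$ of $\sqrt n\,e^{nD}V_n^*$ are both asymptotic to
$$K\sqrt{ab}\,\gamma^{3/4}D^{-5/4}\exp\{-\tfrac\pi2ab\sqrt{\gamma/D}\}.$$

For arithmetic $Z$ the same statements hold up to constant factors.

*Proof.* For $D=0$, (3.1) gives $\ell(n)=(3\gamma n/(ab))^{1/3}+3/(4ab)+o(1)$, which proves (a). For fixed small $D\ne0$, let $n\to\infty$. Use $\ell(n)\to\sqrt{\gamma/|D|}$ if $D<0$, and (3.3) if $D>0$. The uniformity in Theorem 3.1 gives the formulas in (b) and (c).

By (2.1), $V_n^*$ is non-increasing in $D$ and $e^{nD}V_n^*$ is non-decreasing in $D$. The lower bounds therefore extend to all $D<0$ and all $D>0$, respectively. Finally, $V_n^*\le L_n^*$. ∎

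To prove the theorem we trap $v_n$ between two explicit functions. Each is approximately a sine arch on $[-a\ell,b\ell]$, corrected at the endpoints by the solution of a one-sided stopping problem.

### 3.2. The One-Sided Problem

Put $z=\mathbb EO+1/a$ and
$$h(s)=\kappa^{-1}e^{-a(s-z)}+s-z=\frac{e^{-as}}{a\,\mathbb Ee^{-aO}}+s-z .$$
Then $\mathbb Eh(O)=0$.

**Lemma 3.3.** The function $u(s)=\mathbb Eh(O_s)$ is Lipschitz on $\mathbb R$ and has the following properties.

1. $s-z<u(s)\le h(s)$ for all $s$, and $u=h$ on $[0,\infty)$.
2. $\Pi u\ge u$, with equality on $(-\infty,0]$.
3. The number $\omega=\limsup_{s\to-\infty}|u(s)|$ is finite, and it is zero if $Z$ is non-arithmetic.

*Proof.* Since $\mathbb Ee^{-aO}=(1-\mathbb Ee^{-aH})/(a\,\mathbb EH)$, we have
$$(I-\Pi_+)h(s)=(e^{-as}-1)\,\mathbb EH.$$
Let $f(s)=(e^{-as}-1)^+\,\mathbb EH$. The renewal process reaches $[0,\infty)$ in finite mean time, so Dynkin's formula gives
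$$u=h-\sum_{j\ge0}\Pi_+^jf.\tag{3.4}$$
This identity and $h(O_s)>O_s-z\ge s-z$ prove part 1.

The renewal measure is locally finite, so $u$ is locally Lipschitz and (3.4) may be differentiated from the right. The right derivative of $f$ is $\mathbf 1_{\{s<0\}}(I-\Pi_+)h'$. Dynkin's formula for $h'$ then gives $u'(s)=\mathbb Eh'(O_s)$, which is bounded.

By (3.4), $(\Pi_+-I)u=\psi$, where $\psi(s)=(1-e^{-as})^+\,\mathbb EH$. By (F1),
$$\Pi u(s)-u(s)=\psi(s)-\mathbb E\psi(s+H').$$
Part 2 follows because $H'\le0$ and $\psi$ is non-decreasing and vanishes on $(-\infty,0]$. Part 3 follows from (F2). ∎

The renewal theorem supplies no rate in part 3. The next lemma obtains exponential decay and strict inequalities at the price of a small uniform error.

**Lemma 3.4.** Let $\delta>\omega$, $R_0>0$ and $\varepsilon=b/4$. There are $R>R_0$, constants $c,C>0$ and Lipschitz functions $u^\pm$ such that:

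1. $|u^\pm-u|\le5\delta$ on $(-\infty,R]$, and $\pm(u^\pm)'\ge2$ on $(R,\infty)$.
2. $|u^\pm(s)|+|(u^\pm)'(s)|\le Ce^{\varepsilon s}$ almost everywhere.
3. $\pm(u^\pm-\Pi u^\pm)(s)\ge ce^{\varepsilon s}$ for $s\le s_0$, where $s_0=0$ for the upper sign and $s_0=R_0$ for the lower sign.

*Proof.* The function $f_0=\pm u$ satisfies $\Pi f_0\le f_0$ on $(-\infty,s_0]$. Let $C_0$ be its Lipschitz constant. Take $R>\delta$ so large that $|f_0|\le\delta$ on $(-\infty,-R]$, and put
$$f_1(s)=f_0(s)-\delta(s/R+3)+(C_0+3)(s-R)^+ .$$
Then $f_1\le0$ on $[-2R,-R]$ and $f_1\ge0$ on $(-\infty,-4R]$. Define $f_2=\min\{f_1,0\}$ on $(-\infty,-R]$ and $f_2=f_1$ on $[-2R,\infty)$.

We have $f_2\le f_1$ everywhere, $f_2=0$ on $(-\infty,-4R]$, and $|f_2-f_0|\le4\delta$ on $(-\infty,R]$. The Lipschitz constant of $f_2$ is bounded independently of $R$.

Let $s\le s_0$. If $f_2(s)=f_1(s)$, then
$$\Pi f_2(s)-f_2(s)\le C\,\mathbb E(s+Z-R)^+\le Ce^{b(s-R)}.$$
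Otherwise $s\le-2R$ and $f_2(s)=0$. Since $f_2\le0$ on $(-\infty,-R]$,
$$\Pi f_2(s)\le C\,\mathbb E(s+Z+R)^+\le Ce^{b(s+R)}.$$
In both cases $\Pi f_2(s)-f_2(s)\le Ce^{-bR/2}e^{\varepsilon s}$, with $C$ independent of $R$.

Since $\mathbb Ee^{\varepsilon Z}>1$, there is $R_1>R_0$ with $\mathbb E\min\{e^{\varepsilon Z},e^{\varepsilon(R_1-R_0)}\}>1$. The function $f_3(s)=\min\{1,e^{\varepsilon(s-R_1)}\}$ then satisfies $\Pi f_3-f_3\ge c'e^{\varepsilon s}$ for $s\le R_0$, with $c'>0$. For sufficiently large $R>R_1$, the function $u^\pm=\pm(f_2-\delta f_3)$ has all three properties. ∎

### 3.3. Upper and Lower Barriers

Fix $\delta>\max\{\omega,\check\omega\}$. Choose $R_0>0$ so that $\kappa^{-1}e^{-a(R_0-z)}$ and $\check\kappa^{-1}e^{-b(R_0-\check z)}$ are at most $\delta/2$. Let $u^\pm$ and $\check u^\pm$ be given by Lemma 3.4 and its mirror image.

Put $c_0=\ln(\kappa/\check\kappa)$. For either choice of sign, define
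$$\lambda=\ell(t)\mp24\delta,\qquad k=\kappa_0e^{-ab\lambda},\qquad x=a+\frac{s-c_0}{\lambda},$$
$$A=c_0+b\lambda-z,\qquad B=c_0-a\lambda+\check z .$$
These choices give
$$e^{-a(A+y)}=k\,[h(y)+z-y],\qquad e^{b(B-y)}=k\,[\check h(y)+\check z-y].\tag{3.5}$$

Let $m_3=\mathbb EZ^3$. Let $w$ be a smooth compactly supported function which on $[-1,2]$ equals
$$w(x)=\frac{\pi m_3}{6\sigma^2}\,x\sin\pi x\pm6\delta\,[(2-4x)\cos\pi x-1].$$
Then $w(0)=w(1)=\pm6\delta$, and on $[-1,2]$
$$\pi^{-2}w''+w=\frac{m_3}{3\sigma^2}\cos\pi x\pm\frac{48\delta}{\pi}\sin\pi x\mp6\delta.\tag{3.6}$$
Finally, set
$$\phi=\frac{\sin\pi x}{\pi}+\frac{w(x)}{\lambda},\qquad G=\exp\Big\{-\frac{\lambda\dot\ell\,(x-a)^2}{2\sigma^2}\Big\},\qquad W_t(s)=k\lambda G\phi,$$
$$U_t^\pm(s)=W_t(s)+k\,u^\pm(s-A)+k\,\check u^\pm(B-s).$$

**Lemma 3.5.** Write $D^+=\max\{D,0\}$. There is $\eta_0>0$ such that the following hold whenever $\eta:=1/\ell(t)+D^+\ell(t)\le\eta_0$.

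1. $U_t^+\ge\delta k/2$ on $[B,A]$, and $U_t^+\ge g$ outside $[B,A]$.
2. $U_t^-\le g$ on $\mathbb R$, and $U_t^-\le0$ outside $[B-R_0,A+R_0]$.
3. $e^{-D}\Pi U_t^+\le U_{t+1}^+$ on $[B,A]$, and $e^{-D}\Pi U_t^-\ge U_{t+1}^-$ on $[B-R_0,A+R_0]$. In this part the intervals are taken at time $t+1$.

*Proof.* The estimates are uniform as $\eta\to0$ with $\delta$ fixed. Note that $D=o(\ell^{-1})$, since $|D|<\gamma/\ell^2$ when $D<0$. Equation (3.2) and its derivatives give
$$\dot\ell=o(\ell^{-1}),\qquad\ddot\ell=o(\ell^{-4}),\qquad\ell^{(3)}=O(\ell^{-6}).\tag{3.7}$$
In particular $G\to1$ for bounded $x$. Also, each $x$-derivative of $G\phi$ is bounded uniformly on $\mathbb R$.

*Parts 1 and 2.* At a point of $[B,A]$ at distance $\Delta$ from the nearer endpoint,
$$\Delta/C-C\le U_t^\pm/k\le C\Delta+C,\qquad g/k\ge e^{\min(a,b)\Delta}/C .$$
This proves the claims at such points when $\Delta$ exceeds a constant.

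For $y\le R$ in a bounded set, $W_t(A+y)/k=z-y\pm6\delta+o(1)$ and $\check u^\pm(B-A-y)=o(1)$. Hence
$$\pm\big[U_t^\pm(A+y)/k-(u(y)+z-y)\big]\ge\delta-o(1).$$
Lemma 3.3(1), identity (3.5) and the choice of $R_0$ prove the claims at these points.

We have $|\partial_sW|\le(1+o(1))k$ on $\mathbb R$. By Lemma 3.4, $\pm U_t^\pm$ therefore increases on $[A+R,\infty)$. Since $g$ is positive and decreasing there, the claims extend to this half-line. The left endpoint is symmetric.

*Part 3.* The points concerned have $x\in[-1,2]$. Direct differentiation gives
$$\Big(\frac{\sigma^2}2\partial_s^2-\partial_t-D\Big)W=k\lambda G\Big[\frac{\gamma\,\phi_{xx}}{\pi^2\lambda^2}+\frac{\dot\ell\,w}{\lambda^2}+\Big(ab\dot\ell-\frac{3\dot\ell}{2\lambda}-D+\frac{\lambda\ddot\ell\,(x-a)^2}{2\sigma^2}\Big)\phi\Big].$$
By (3.2) and (3.7), the coefficient of $\phi$ in the bracket is
$$\gamma\ell^{-2}+o(\ell^{-3})=\gamma\lambda^{-2}\mp48\delta\gamma\lambda^{-3}+o(\lambda^{-3}).$$
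Using (3.6), we obtain
$$\Big(\frac{\sigma^2}2\partial_s^2-\partial_t-D\Big)W=\frac{k\gamma}{\lambda^2}\Big[\frac{m_3}{3\sigma^2}\cos\pi x\mp6\delta+o(1)\Big].$$
Since $\sup_s|\partial_s^4W|=O(k\lambda^{-3})$, Taylor's formula in $s$ gives
$$\Big(\Pi-I-\frac{\sigma^2}2\partial_s^2\Big)W=\frac{m_3}6\partial_s^3W+O(k\lambda^{-3})=\frac{k\gamma}{\lambda^2}\Big[-\frac{m_3}{3\sigma^2}\cos\pi x+o(1)\Big].$$

By (3.2) and (3.7), each of $x$, $1/\lambda$, $\ln G$ and $\ln(e^{Dt}k\lambda)$ has first $t$-derivative $O(\ell^{-2})$ and second $t$-derivative $O(\ell^{-4})$. Thus $\partial_t^2(e^{Dt}W)=O(e^{Dt}k\lambda^{-3})$. Taylor's formula for $e^{Dt}W$ in $t$, together with the last two displays, gives
$$e^{-D}\Pi W_t-W_{t+1}=k\gamma\lambda^{-2}\,(\mp6\delta+o(1)).\tag{3.8}$$

It remains to treat the endpoint terms. Put $y=s-A(t+1)$. We have $D\to0$, $k(t+1)/k(t)\to1$ and $A(t+1)-A(t)\to0$. By Lemma 3.4(2), the term $k\,u^\pm(s-A)$ contributes
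$$k\,[(\Pi u^\pm-u^\pm)(y)+o(1)e^{\varepsilon y}]$$
to $e^{-D}\Pi U_t^\pm-U_{t+1}^\pm$. By Lemma 3.4(3), this has the same sign as (3.8). The same holds for the $\check u^\pm$ term. ∎

Define $\theta=e^{24ab\delta}$ and, with $\ell=\ell(n)$,
$$\Lambda_n=\frac{\kappa_0}{\pi}\,\ell e^{-ab\ell},\qquad\Psi_n(s)=\exp\Big\{-\frac{\dot\ell s^2}{2\sigma^2\ell}\Big\}\sin\Big(\pi a+\frac{\pi s}{\ell}\Big)\mathbf 1_{[-a\ell,\,b\ell]}(s).$$

**Proposition 3.6 (Profile of the value function).** Let $n\to\infty$ and $D\to0$ with $D^+\ell(n)\le\eta_0/3$. Then, uniformly in $s$,
$$\theta^{-1}\Psi_n(s)-o(1)\le v_n(s)/\Lambda_n\le\theta\,\Psi_n(s)+o(1).$$

*Proof.* Choose $t_0$ with $\ell(t_0)>2/\eta_0$ for all small $|D|$. Lemma 3.5 then applies for $t_0\le t\le n+t_0$. Its part 2 gives $U_{t_0}^-\le v_0$.

By (F3),
$$v_{n_0}\le e^{|D|n_0}\Pi^{n_0}g\le Ce^{|D|n_0}/\sqrt{n_0}.$$
For a fixed large $n_0$ and all small $|D|$, this is at most $\delta k(t_0)/2$. Since also $v_{n_0}\le g$, part 1 gives $v_{n_0}\le U_{t_0}^+$.

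Now induct in the Bellman recursion. Use part 3 inside the relevant interval and $0\le v_j\le g$ outside it, together with parts 1 and 2. This gives
$$U^-_{n+t_0}\le v_n\le U^+_{n-n_0+t_0}.$$
A bounded shift of time changes $\ell$ and $\ell\dot\ell$ by $o(1)$, so $k\lambda/\pi\sim\theta^{\pm1}\Lambda_n$. On $[B,A]$, the terms containing $w$, $u^\pm$ and $\check u^\pm$ are $O(k)=o(\Lambda_n)$. Outside $[B,A]$, we have $0\le v_n\le g=O(k)$ and $\Psi_n=o(1)$. ∎

### 3.4. Proof of Theorem 3.1

We show that every limit point of $V_n^*/(\Lambda_n\sin\pi a)$ lies in $[\theta^{-1},\theta]$. This suffices, because $\delta>0$ is arbitrary in the non-arithmetic case.

For $D>0$, (3.3) gives $(ab+o(1))D\ell(n)=nD^2+O(\sqrt D)$. After passing to a subsequence, one of the following three cases therefore holds.

**Case 1: $D^+\ell(n)\to0$.** Take $s=0$ in Proposition 3.6.

**Case 2: $D>0$ and $nD^2\to T\in(0,\infty)$.** Put
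$$N=\frac{\kappa_0}{\pi}\sqrt{ab}\,\gamma^{3/4}D^{-1/4}\exp\{-\tfrac\pi2ab\sqrt{\gamma/D}\}.$$
Whenever $nD^2$ is bounded away from zero, expanding the arctangent in (3.3) gives
$$\ell(n)\sim\frac{nD}{ab},\qquad e^{nD}\Lambda_n\sim\frac{N}{D\sqrt n}\exp\Big\{\frac{\gamma a^2b^2}{nD^2}\Big\}.\tag{3.9}$$
Define
$$\mathcal K(T,y)=T^{-1/2}\exp\Big\{\frac{\gamma a^2b^2}{T}-\frac{y^2}{2\sigma^2T}\Big\}\sin\Big(\pi a+\frac{\pi ab\,y}{T}\Big)$$
in the cone $-T/b\le y\le T/a$, and $\mathcal K=0$ outside it. In the cone, $\mathcal K$ is the imaginary part of
$$e^{i\pi a}\,T^{-1/2}\exp\{-(y-i\pi ab\sigma^2)^2/(2\sigma^2T)\}.$$
It therefore solves $\partial_T\mathcal K=\frac{\sigma^2}2\partial_y^2\mathcal K$ there, and it vanishes on both sides of the cone.

Write $\tilde v_j=e^{jD}v_j$. We claim that, uniformly in $y$,
$$\theta^{-1}\mathcal K(T,y)-o(1)\le\tilde v_n(y/D)/N\le\theta\,\mathcal K(T,y)+o(1).\tag{3.10}$$
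For $T\le T_0:=ab\eta_0/4$, this follows from Proposition 3.6, (3.2) and (3.9).

For $T>T_0$, use the recursion $\tilde v_j=\min\{e^{jD}g,\Pi\tilde v_{j-1}\}$, which gives $\tilde v_j\le1$. Let
$$J_j(\varrho)=[-Dj/b-\varrho,\ Dj/a+\varrho].$$
On $J_j(0)$ we have $e^{jD}g\ge1$, so $\tilde v_j=\Pi\tilde v_{j-1}$. Outside $J_j(\varrho)$ we have $\tilde v_j\le e^{-\min(a,b)\varrho}$. Hence, for any integer $t<n$,
$$M_0(s)\le\tilde v_n(s)\le M_\varrho(s)+e^{-\min(a,b)\varrho},\tag{3.11}$$
where
$$M_\varrho(s)=\mathbb E\big[\tilde v_t(s+S_{n-t});\ s+S_{n-j}\in J_j(\varrho)\text{ for all }t<j\le n\big].$$

Take $t=\lfloor T_0/D^2\rfloor$ and $\varrho=D^{-3/4}$. The last term of (3.11) is then $o(N)$, while $D\varrho\to0$. Insert (3.10) at time $t$ and apply Donsker's theorem, along any sequence with $Ds\to y$. It applies because Brownian motion crosses a line immediately after touching it.

Up to the factors $\theta^{\pm1}$, the limit of either bound divided by $N$ is the expectation of $\mathcal K(T_0,\cdot)$ for a Brownian motion of variance $\sigma^2$, run from $(T,y)$ down to time $T_0$ and killed on leaving the cone. By Itô's formula, this expectation equals $\mathcal K(T,y)$. If $|Ds|\to\infty$, then $M_\varrho(s)=0$ eventually. This proves (3.10). Taking $y=0$ and using (3.9) settles Case 2.

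**Case 3: $D>0$ and $nD^2\to\infty$.** Fix $T\ge1$ and let $t=\lfloor T/D^2\rfloor=o(n)$. We have $\tilde v_n(0)\le\mathbb E\tilde v_t(S_{n-t})$. By (F3) and $\tilde v_t\le e^{tD}g$, values outside $J_t(D^{-3/4})$ contribute $o(N/\sqrt n)$. On this interval use (3.10) and (F3), noting that $1/D=o(\sqrt n)$. We get
$$\limsup\frac{D\sqrt n}{N}\,\tilde v_n(0)\le\frac{\theta}{\sigma\sqrt{2\pi}}\int\mathcal K(T,y)\,dy.\tag{3.12}$$

For the lower bound, note that $J_j(0)\supset[-Dj,Dj]$. Also, eventually $\tilde v_t\le CN$, with $C$ independent of $T\ge1$. So (3.11) gives
$$\tilde v_n(0)\ge\mathbb E\big[\tilde v_t(S_{n-t});\,|S_{n-t}|\le Dt/2\big]-CN\Pr(\mathcal E),$$
where $\mathcal E$ is the event that $|S_{n-t}|\le Dt/2$ and $|S_{n-j}|>Dj$ for some $t<j\le n$.

On $\mathcal E$, the reversed walk $S_i'=S_{n-t}-S_{n-t-i}$ satisfies $|S_i'|\ge D(t+i)/2$ for some $i$. For a small fixed $c>0$ and all small $D$, both processes $\exp\{\pm2cDS_i'-cD^2i/2\}$ are supermartingales. The maximal inequality gives
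$$\Pr\big(|S_i'|\ge D(t+i)/2\text{ for some }i\ge i_0\big)\le2e^{-cD^2(t+i_0/2)}.$$
For indices $i\le n/2$, condition on the last $\lfloor n/2\rfloor$ increments of $S_{n-t}$ and apply (F3) to the remaining ones. For indices $i>n/2$, use the last display alone. Thus
$$\Pr(\mathcal E)\le\frac{CDt}{\sqrt n}\,e^{-cT}+2e^{-cD^2n/4}=\frac{CTe^{-cT}+o(1)}{D\sqrt n}.$$
It follows that
$$\liminf\frac{D\sqrt n}{N}\,\tilde v_n(0)\ge\frac{\theta^{-1}}{\sigma\sqrt{2\pi}}\int_{-T/2}^{T/2}\mathcal K(T,y)\,dy-CTe^{-cT}.\tag{3.13}$$
As $T\to\infty$, the integrals in (3.12) and (3.13) both tend to $\sigma\sqrt{2\pi}\sin\pi a$. By (3.9), $e^{nD}\Lambda_n\sim N/(D\sqrt n)$. This completes the proof. ∎

## 4. Examples and Applications

### 4.1. Constant Weights and the Classical Chernoff Information

Let $\mathbb P\ne\mathbb Q$ have classical Chernoff information $D_C$. For a constant weight, $F$ is strictly convex and $F(0)=F(1)$, so Assumption 1.1 holds automatically. The weight $\varphi\equiv e^{D_C}$ has $D=0$.

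Let $\Delta_n$ be the least $\Delta$ for which some probability density $\nu$ on $\mathcal X^n$ satisfies
$$\max\Big\{\ln\frac{\nu(x_1^j)}{p(x_1^j)},\ \ln\frac{\nu(x_1^j)}{q(x_1^j)}\Big\}\le jD_C+\Delta\qquad\text{for all }j\le n\text{ and a.e. }x_1^j.$$
If the condition is imposed only for $j=n$, the least value is $-\ln L_n^*=\frac12\ln n+O(1)$. Imposing it at all sample sizes costs much more.

**Corollary 4.1.** If $Z$ is non-arithmetic, then
$$\Delta_n=(3\gamma a^2b^2n)^{1/3}-\tfrac13\ln\frac{3\gamma n}{ab}+\tfrac34-\ln K+o(1).$$
In the arithmetic case the same holds with error $O(1)$.

*Proof.* Proposition 2.2 gives $\Delta_n=-\ln V_n^*$. Apply Corollary 3.2(a). ∎

### 4.2. Gaussian, Poisson and Exponential Models

Take $\varphi(x)=e^{\xi x}$, and suppose Assumption 1.1 holds. The affinities and optimal parameters for these models are computed in [1, §4].

**Example 4.2 (Gaussian).** Let $\mathbb P=\mathcal N(\mu_1,1)$ and $\mathbb Q=\mathcal N(\mu_2,1)$ with $\mu_1>\mu_2$. Then $Z\sim\mathcal N(0,\sigma^2)$, and
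$$\sigma=\mu_1-\mu_2,\qquad a=\frac12-\frac\xi\sigma,\qquad D=\frac{\sigma^2}8-\frac{\xi(\mu_1+\mu_2)}2 .$$
The Spitzer–Baxter identity [15] and the known values $\mathbb EH=\sigma/\sqrt2$ and $\mathbb EO=-\zeta(1/2)\sigma/\sqrt{2\pi}$ [4, 17] give
$$\kappa=\frac{\sqrt2}{\sigma}\exp\Big\{1-\frac{\zeta(1/2)\,a\sigma}{\sqrt{2\pi}}-\sum_{j\ge1}\frac1j\,e^{ja^2\sigma^2/2}\,\Phi(-a\sigma\sqrt j)\Big\}.$$
Here $\Phi$ is the standard normal distribution function. Replacing $a$ by $b$ gives $\check\kappa$.

For instance, $\mathcal N(2,1)$ against $\mathcal N(0,1)$ with $\varphi(x)=e^{x/2}$ has $a=1/4$ and $D=0$. Optional stopping reduces the loss from order $n^{-1/2}$ to order $n^{1/3}\exp\{-(27\pi^2n/128)^{1/3}\}$.

**Example 4.3 (Poisson).** For means $\lambda_1>\lambda_2$, the tilted law is Poisson with mean $\bar\lambda=(\lambda_1-\lambda_2)/\ln(\lambda_1/\lambda_2)$. Thus $Z=(X-\bar\lambda)\ln(\lambda_1/\lambda_2)$ and $\sigma^2=(\lambda_1-\lambda_2)\ln(\lambda_1/\lambda_2)$. The variable $Z$ is non-arithmetic exactly when $\bar\lambda$ is irrational.

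**Example 4.4 (Exponential).** For rates $\lambda_1>\lambda_2$, we have $\sigma=\ln(\lambda_1/\lambda_2)$ and $Z=\sigma(1-E)$, where $E$ is standard exponential. By lack of memory, $-H'$ and $\check H$ are exponential with mean $\sigma$. By (F1), $H$ is then uniform on $(0,\sigma)$. The constants are elementary:
$$\kappa=2e^{1+a\sigma/3}\,\frac{e^{-a\sigma}-1+a\sigma}{a\sigma^2},\qquad\check\kappa=\frac{b\,e^{1+b\sigma}}{1+b\sigma}.$$

### 4.3. Extension to $M$ Hypotheses

Let $p_1,\dots,p_M$ be positive densities with finite, positive weighted affinities. Let $V_{n,M}^*$ be the least sum of the $M$ weighted losses over tests with deadline $n$. Call a pair $e=\{i,j\}$ *critical* if its weighted Chernoff information $D_e$ is zero. Write $V_n^e$ for the binary optimum of this pair.

**Theorem 4.5.** Suppose $\min_eD_e=0$, and that each critical pair satisfies Assumption 1.1 with non-arithmetic $Z$. Then
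$$V_{n,M}^*\sim\sum_{e\text{ critical}}V_n^e .$$

*Proof.* With the maximum-likelihood decision, the loss integrand at stopping is $\varphi\,(\sum_ip_i-\max_ip_i)$, evaluated at $x_1^\tau$. As observed in [1, §4.5], it lies between the maximum and the sum of the pairwise integrands $\varphi\min\{p_i,p_j\}$.

*Distinct critical pairs have distinct tilted laws $r_e$.* Suppose two of them share a law $r$. For each index $i$ in these pairs, the function $f_i=\ln(\varphi p_i/r)$ is a non-zero multiple of the corresponding $Z$. So it is non-zero and has $r$-mean zero. For any two such indices, Jensen's inequality gives
$$\int\varphi\,p_i^\alpha p_j^{1-\alpha}\,d\mu=\mathbb E_r\,e^{\alpha f_i+(1-\alpha)f_j}\ge1.$$
Since $D_{\{i,j\}}\ge0$, equality holds for some $\alpha$. Hence $f_i$ is a negative multiple of $f_j$. There are at least three indices, and three non-zero functions cannot be pairwise negatively proportional.

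*Localisation.* Let $m=\lfloor\sqrt n\rfloor$. Maximum likelihood among the critical laws $r_e$ partitions $\mathcal X^m$ into sets $\Omega_e$ with $\Pr_e(\Omega_e^c)\le Ce^{-cm}$. Under $r_e$, the walk of the pair $e$ satisfies $\max_{j\le m}|S_j|\le n^{0.3}$ with probability tending to one.

We have $\ell(n)-\ell(n-m)\to0$. Proposition 3.6 therefore gives $v_{n-m}^e(s)\sim V_n^e$ uniformly for $|s|\le n^{0.3}$, and $v_{n-m}^e=O(V_n^e)$ everywhere.

*Upper bound.* Take $m$ observations and, on $\Omega_e$, continue with the optimal stopping rule for $e$. A critical pair contributes at most
$$\mathbb E_ev_{n-m}^e(S_m)+Ce^{-cm}\sim V_n^e.$$
Any other pair contributes at most $e^{-mD_e}$, by $\min\{p_i,p_j\}\le p_i^\alpha p_j^{1-\alpha}$ and $\tau\ge m$. This is negligible by Corollary 3.2(a).

*Lower bound.* The sets $\Omega_e$ are disjoint, so any stopping time has loss at least
$$\sum_{e\text{ critical}}\mathbb E_e\Big[g_e(S_\tau)\big(M^{-2}\mathbf 1_{\{\tau<m\}}+\mathbf 1_{\{\tau\ge m\}}\mathbf 1_{\Omega_e}\big)\Big].$$
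In the term for $e$, condition on $X_1^m$ and restrict to $\Omega_e\cap\{\max_{j\le m}|S_j|\le n^{0.3}\}$. If $\tau<m$, the integrand is at least $M^{-2}\exp\{-n^{0.3}\}$, which exceeds $V_n^e$ for large $n$. If $\tau\ge m$, its conditional mean is at least $v_{n-m}^e(S_m)\sim V_n^e$. Each term is therefore at least $(1-o(1))V_n^e$. ∎

## 5. Conclusions

For an interior Chernoff parameter, the optimal loss with a deadline tends to zero exactly when $D_C^{\rm w}\ge0$. If $D_C^{\rm w}>0$, the fixed-sample test of [1] is optimal up to a constant factor, although this factor diverges at the critical point. At that point, optional stopping turns a polynomial rate into a stretched exponential one. The single function $\ell$ in (3.1) describes the whole transition.

### Open Problems

(a) *Boundary parameters.* The cases $\alpha^*\in\{0,1\}$ are not covered, nor is the crossover as $\alpha^*$ approaches an endpoint.

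(b) *Arithmetic walks.* Theorem 3.1 gives only the order in this case. We expect $K$ to be replaced by a bounded oscillating function of $\ell$.

(c) *Markov contexts.* For weights driven by a Markov chain, Lemma 3.3 would need a version based on a matrix Wiener–Hopf factorisation.
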